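# AFSI Without Strong Convexity: Descent Does Not Imply Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive restarts are a popular safeguard for momentum methods. In the Adaptive Fast Semi-Iterative (AFSI) scheme they ensure that the objective never increases, and linear convergence is known for strongly convex functions. We ask whether AFSI also minimises every smooth convex function that has a minimiser. It does not. For every step size we construct such a function of three variables on which AFSI never restarts and removes only an arbitrarily small fraction of the initial error, although the gradients tend to zero. For step sizes up to $3/(2L)$, where $L$ is the Lipschitz constant of the gradient, the function values do reach the minimum in two variables, and whenever the set of minimisers is bounded. We also consider a family of schemes with inertial parameter $1-\Theta(k^{-\gamma})$, $0<\gamma\le1$, and first step size at most $1/L$. Here the restart test guarantees convergence of the values in all dimensions if and only if $\gamma\le 1/2$. AFSI has $\gamma=1$.

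## 1 Introduction

Momentum makes gradient methods fast, but it can also make them unstable. A common remedy is to discard the momentum as soon as it points uphill. Tómasson, Ochs and Weickert [18] combined this idea with the Fast Semi-Iterative (FSI) scheme of Hafner et al. [7]. Their method, AFSI, needs no function values and is a descent method on smooth convex functions. They proved a linear rate under strong convexity, and they also applied AFSI successfully to problems that are not strongly convex.

One would expect convergence on such problems as well. A run with frequent restarts resembles gradient descent, and a run without restarts appears to have no oscillations that could do harm. This is why [18] argues that restarting makes a rapidly growing inertial parameter attractive. Is the restart test really strong enough to guarantee convergence?

In this paper we answer this question for convex functions with an $L$-Lipschitz gradient and at least one minimiser.

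(i) For every step size, AFSI can stall above the minimum in dimension three. The function, gradient and speed based restart tests all miss this failure as well.

(ii) For step sizes up to $3/(2L)$, failure requires at least three variables and an unbounded set of minimisers. One additional test, which is inactive on quadratics, prevents it.

(iii) In a family of schemes that contains AFSI, we determine how fast the inertial parameter may approach 1. With a first step size of at most $1/L$, a gap of order $k^{-1/2}$ is safe in all dimensions, and every faster power is unsafe in some finite dimension.

**Paper Organisation.** Section 2 describes the schemes, and Section 3 discusses related work. Section 4 explains informally how a trajectory can evade the restart test. In Section 5 we state our results and prove the positive ones. The counterexamples are constructed in Section 6, and Section 7 concludes the paper.

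## 2 Fast Semi-Iterative Schemes with Restarts

Let $\mathcal F_L(\mathbb R^N)$ be the class of convex functions $F:\mathbb R^N\to\mathbb R$ that have an $L$-Lipschitz gradient and a minimiser $x^*$. We write $F^*=F(x^*)$. A *cycle* with step size $\omega>0$ starts from $x^{-1}=x^0$ and computes

$$x^{k+1}=x^k-\alpha_k\,\omega\,\nabla F(x^k)+(\alpha_k-1)(x^k-x^{k-1}).\tag{1}$$

FSI uses the weights $\alpha_k=\frac{4k+2}{2k+3}$. AFSI rejects $x^k$ and starts a new cycle at $x^{k-1}$ whenever

$$\langle\nabla F(x^k),\,x^k-x^{k-1}\rangle>0 .\tag{2}$$

If $\alpha_0\omega\le1/L$, the first step of a cycle is always accepted. For AFSI this condition reads $\omega\le3/(2L)$. It is needed for any positive result, since otherwise the first step on $\frac L2x^2$ is rejected forever.

We also study the scheme (1)–(2) with the more general weights

$$\alpha_k=\frac2{1+\eta_k},\qquad \eta_k=a\,t_k^{-\gamma},\qquad t_k=k+t_0,\tag{3}$$

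where $a,t_0>0$, $0<\gamma\le1$ and $\eta_1\le1$. The inertial parameter $\alpha_k-1$ then lies in $[0,1)$ for $k\ge1$, and its distance from 1 is of order $k^{-\gamma}$. FSI corresponds to $a=\gamma=1$ and $t_0=\frac12$. Changing $a$ to $\frac32$ gives the familiar inertial parameter $\frac{k-1}{k+2}$.

## 3 Related Work

Iteration (1) is Polyak's heavy ball method [15] with varying parameters. For constant parameters, Ghadimi et al. [5] prove convergence on smooth convex functions under a step size bound that vanishes as the inertial parameter tends to 1. With larger steps the method can cycle, as shown by Lessard et al. [10] and Goujaud et al. [6]. Hernanz [8] uses slowly decaying spirals to determine the best rate under strong convexity. Ma and Zhang [11] give a polynomial lower bound for predetermined schedules on convex functions. These results do not concern adaptive restarts, and any periodic orbit would trigger (2). Our construction does, however, borrow the idea of polygonal orbits from [6].

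The function and gradient restart schemes are due to O'Donoghue and Candès [14], and the speed based scheme is due to Su, Boyd and Candès [16]. Le and Teel [9] study heavy ball resets with a test like (2), assuming compact sublevel sets.

Closest to our work is that of Bao et al. [4]. They construct a strongly convex function on which the gradient restart of Nesterov's method never occurs. Like us, they prescribe a rotating trajectory and then fit it to a start from rest. Their iterates still converge linearly, so only the benefit of restarting is lost. In our example convergence itself is lost.

Formally, an FSI cycle discretises $\ddot x+\frac2t\dot x+\nabla F(x)=0$. Morteza [12] shows that solutions of this equation can escape to infinity. Their function values nevertheless converge to $F^*$ at the rate $O(t^{-4/3})$ [2]. Thus the failure described below has no counterpart in this equation, although it occurs for arbitrarily small step sizes.

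## 4 Evading the Restart Test

This section is informal. Test (2) tolerates a gradient that is orthogonal to the current velocity $v$. Such a gradient bends the path, and by Pythagoras' theorem it also lengthens the next step. A turn by an angle of order $\sqrt{\eta_k}$ is enough to make up for the friction $\eta_k$.

Along such a path the gradient changes by about $\eta_k\|v\|$ per step. On a function with polygonal level sets, smoothness forces the value to drop only by the square of this change. The total drop is therefore of order $\sum_k\eta_k^2\|v^k\|^2$. For $\gamma>1/2$ this sum can be finite even if the speed grows slowly.

The radius of the orbit must grow, since the turning angle decreases. Hence we let the ball spiral up the inside of a widening convex vessel that has a ray of minimisers on its axis. For FSI, the trajectory in $\mathbb C\times\mathbb R$ is approximately

$$x^k\approx\bigl(k^{3/4}e^{2\mathrm i\sqrt{6k}},\;c\,k^{5/4}\bigr).$$

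The main difficulty is to show that a single convex function is compatible with all windings.

## 5 Theoretical Insights

Our first result shows that AFSI can fail.

**Theorem 1.** *Let $L,\omega>0$ and $0<\delta<1$. There are $F\in\mathcal F_L(\mathbb R^3)$ and $x^0$ such that the infinite FSI cycle from $x^0$ satisfies $\nabla F(x^k)\to0$ and, for all $k\ge1$,*

$$\langle\nabla F(x^k),x^k-x^{k-1}\rangle<0,\tag{4}$$

$$F(x^k)-F^*\ge(1-\delta)\,(F(x^0)-F^*)>0,\tag{5}$$

$$\|x^{k+1}-x^k\|>\|x^k-x^{k-1}\|.\tag{6}$$

By (4), this cycle is the run of AFSI. Convexity also gives $F(x^k)<F(x^{k-1})$ and $\langle\nabla F(x^{k-1}),x^k-x^{k-1}\rangle<0$. Hence neither the function scheme nor the gradient scheme restarts, where the latter uses the gradient that produced $x^k$. By (6), the speed based scheme does not restart either. A stopping criterion based on the gradient norm eventually reports success.

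The example also rules out the usual kind of convex rate, even if all functions are required to be strongly convex.

**Corollary 1.** *For all $L,\omega>0$ there is $c>0$ with the following property. For every $K$ there are a strongly convex function in $\mathcal F_L(\mathbb R^3)$ and a point $x^0\ne x^*$ for which the error of AFSI after $K$ steps is at least $cL\|x^0-x^*\|^2$.*

*Proof.* Take $F$ from Theorem 1 with $L/2$ in place of $L$ and $\delta=\frac12$, and add $\frac\mu2\|x-x^*\|^2$. The first $K$ iterates of the cycle depend continuously on $\mu$. For small $\mu>0$ they still satisfy (4), and their error is at least $\frac14(F(x^0)-F^*)$. ∎

From now on, $x^n$ denotes the accepted iterates, numbered consecutively across cycles.

**Theorem 2.** *Let $F\in\mathcal F_L(\mathbb R^N)$ and $0<\omega\le3/(2L)$. Then AFSI satisfies $F(x^n)\to F^*$ in each of the following cases:*

*(a) The set of minimisers is bounded.*

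*(b) $N\le2$.*

*(c) We additionally reject $x^{n+1}$ and restart whenever $F(x^{n+1})>F(x^n)-\frac\omega3\|\nabla F(x^n)\|^2$.*

*If $F$ is quadratic, the Armijo-type test in (c) does not change the run.*

Case (a) covers the coercive denoising functional of [18]. Our last result shows that the failure is governed by the growth of the inertial parameter.

**Theorem 3.** *Consider the scheme (1)–(2) with the weights (3).*

*(a) If $\gamma\le1/2$ and $\alpha_0\omega\le1/L$, then $F(x^n)\to F^*$ for all $N$, all $F\in\mathcal F_L(\mathbb R^N)$ and all $x^0$.*

*(b) If $\gamma>1/2$, there is a dimension $N=N(a,\gamma)$ with the following property. For all $L,\omega>0$ and $0<\delta<1$ there are $F\in\mathcal F_L(\mathbb R^N)$ and $x^0$ for which (4) and (5) hold for all $k\ge1$.*

### 5.1 Basic Estimates

We assume weights (3) and $\alpha_0\omega\le1/L$. Put $g^n=\nabla F(x^n)$, $v^n=x^n-x^{n-1}$ and $v^0=0$. The accepted steps satisfy

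$$v^{n+1}=\beta_nv^n-s_ng^n,\qquad\langle g^n,v^n\rangle\le0 ,$$

where $\beta_n=0$ at the start of a cycle. We have $s_0\le s_n\le2\omega$ and $0\le\beta_n<1$, and $\sum_n(1-\beta_n)=\infty$. The standard inequality for smooth convex functions [13, Theorem 2.1.5] gives

$$d_n:=F(x^{n-1})-F(x^n)\ \ge\ |\langle g^n,v^n\rangle|+\tfrac1{2L}\|g^n-g^{n-1}\|^2 .\tag{7}$$

In particular, $\sum_n d_n<\infty$, and $\Delta:=\lim_n F(x^n)-F^*$ exists. Writing $g^n=g^{n+1}-(g^{n+1}-g^n)$, we obtain

$$s_n\|g^n\|^2\le-\langle g^n,v^{n+1}\rangle\le d_{n+1}+\sqrt{2Ld_{n+1}}\,\|v^{n+1}\|.\tag{8}$$

Next we use the usual anchor function $R_n=\frac12\|x^n-x^*\|^2$; cf. [1]. Since $\langle g^n,x^n-x^*\rangle\ge\Delta$ and $\langle v^n,x^n-x^*\rangle=R_n-R_{n-1}+\frac12\|v^n\|^2$,

$$R_{n+1}-R_n\le\beta_n(R_n-R_{n-1})+\tfrac12\bigl(\beta_n\|v^n\|^2+\|v^{n+1}\|^2\bigr)-s_0\Delta .\tag{9}$$

**Lemma 1.** *If $\sum_n\|g^n\|^2<\infty$, then $\Delta=0$.*

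*Proof.* By (7), $\|v^{n+1}\|^2\le\beta_n\|v^n\|^2+4\omega d_n+4\omega^2\|g^n\|^2$. The last two terms are summable and $\sum_n(1-\beta_n)=\infty$, so $v^n\to0$. Suppose that $\Delta>0$. Then (9) gives $R_{n+1}-R_n\le\beta_n(R_n-R_{n-1})-s_0\Delta/2$ for large $n$. The increments of $R_n$ are therefore eventually at most $-s_0\Delta/2$, which contradicts $R_n\ge0$. ∎

### 5.2 Proof of Theorem 2

(a) The sublevel sets are bounded, and hence so are the iterates. By (8), $g^n\to0$. Thus $\Delta\le\|g^n\|\,\|x^n-x^*\|\to0$. This argument applies to every bounded run.

(b) We may assume that $N=2$ and $x^*=0$. Suppose that $\Delta>0$. Then the run is unbounded. After a rotation, $x^n/\|x^n\|\to(0,1)$ along a subsequence with $\|x^n\|\to\infty$.

For each $x$ we have $\langle\nabla F(x),x^n-x\rangle\le F(x^0)-F(x)$. Dividing by $\|x^n\|$ shows that $\partial_2F\le0$ everywhere. Consequently, the ray $\{0\}\times[0,\infty)$ consists of minimisers. Moreover, $v_2^n\ge0$ by induction, so $x^n_2\to\infty$.

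Since $\langle g^{n+1},v^{n+1}\rangle\le0$, we have $F\ge F(x^{n+1})>F^*$ on the segment from $x^n$ to $x^{n+1}$. The path therefore never meets the ray. After a reflection, $x_1^n>0$ and $x_2^n>0$ for all $n\ge n_1$. Now $0<\langle g^n,x^n\rangle\le g_1^nx_1^n$ gives $g_1^n>0$. Thus all these gradients lie in one quadrant and have nonnegative inner products.

For $n\ge n_1$, unrolling the recursion yields

$$v^{n+1}=\beta_{n_1}\cdots\beta_n\,v^{n_1}-s_ng^n-\sum_{l=n_1}^{n-1}c_{l,n}\,g^l,\qquad c_{l,n}\ge0 .$$

For the FSI weights the product is $O(n^{-2})$, and it vanishes after a restart. The gradients are bounded, since $\|g^n\|^2\le2L(F(x^0)-F^*)$. Hence

$$d_{n+1}\ge-\langle g^{n+1},v^{n+1}\rangle\ge s_0\langle g^{n+1},g^n\rangle-O(n^{-2}).$$

So $\sum_n\langle g^{n+1},g^n\rangle$ converges, and by (7) so does $\sum_n\|g^{n+1}-g^n\|^2$. Therefore $\sum_n\|g^n\|^2<\infty$, and Lemma 1 gives a contradiction.

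(c) The first step of a cycle has size $s_0=2\omega/3\le1/L$, so it passes the new test. The estimates of Section 5.1 remain valid, and now $\sum_n\|g^n\|^2<\infty$. Thus Lemma 1 applies. On a quadratic, every step that is not rejected by (2) satisfies

$$d_{n+1}=-\tfrac12\langle g^n+g^{n+1},v^{n+1}\rangle\ge\tfrac{s_n}2\|g^n\|^2\ge\tfrac\omega3\|g^n\|^2 .\qquad∎$$

### 5.3 Proof of Theorem 3(a)

Suppose that $\Delta>0$. Consider the first $K\ge1$ accepted steps of a cycle, and number them from its start. Then $\beta_0=0$, and $1-\beta_k$ is nonincreasing and of order $(k+1)^{-\gamma}$. The constants $c,C>0$ below do not depend on the cycle or on $K$.

By (8),

$$\|v^{k+1}\|^2\le\beta_k\|v^k\|\,\|v^{k+1}\|+s_k\bigl(d_{k+1}+\sqrt{2Ld_{k+1}}\,\|v^{k+1}\|\bigr).$$

Solving this quadratic inequality gives $\|v^{k+1}\|\le\beta_k\|v^k\|+C\sqrt{d_{k+1}}$. By convexity of the square, $\|v^{k+1}\|^2\le\beta_k\|v^k\|^2+C d_{k+1}/(1-\beta_k)$. Summation yields

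$$\sum_{k=1}^K\|v^k\|^2\le CK^{\gamma}\sum_{k=1}^K(1-\beta_k)\|v^k\|^2\le CK^{\gamma}\sum_{k=1}^Kk^\gamma d_k .$$

Unrolling (9) and summing gives

$$R_K-R_0\le\sum_{l=0}^{K-1}w_l\Bigl(\tfrac12\beta_l\|v^l\|^2+\tfrac12\|v^{l+1}\|^2-s_0\Delta\Bigr),\qquad w_l=\sum_{k=l}^{K-1}\ \prod_{i=l+1}^k\beta_i .$$

Comparison with geometric series shows that $1\le w_l\le CK^\gamma$, and that $w_l\ge cK^\gamma$ for $K/2\le l\le3K/4$. Thus $\sum_lw_l\ge cK^{1+\gamma}$. Since $3\gamma\le1+\gamma$, we arrive at

$$R_K-R_0\le K^{1+\gamma}\Bigl(C\sum_{k=1}^K(k/K)^\gamma d_k-c\Delta\Bigr).$$

If there are infinitely many cycles, the total decrease of $F$ in a cycle tends to 0. Then every late cycle reduces $R$ by at least $c\Delta/2$. If there is a final infinite cycle, the sum on the right tends to 0 by dominated convergence, and $R_K\to-\infty$. Both cases contradict $R\ge0$. ∎

## 6 Worst Case Functions

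We prove Theorems 1 and 3(b) together, so let $\gamma>1/2$. Multiplying $F$ and $L$ by $2\omega$, we may assume that $2\omega=1$. A cycle then reads

$$(1+\eta_k)\,v^{k+1}=(1-\eta_k)\,v^k-g^k,\qquad v^0=0.\tag{10}$$

We first prescribe data that have the required properties up to finitely many exceptions. We then repair the exceptions and add a minimiser.

The function is obtained from the following known interpolation result [3, 17]. We include the short proof.

**Lemma 2.** *Let $(x^i,g^i,f_i)$ be a family with bounded $g^i$ such that*

$$B_{ij}:=f_j-f_i-\langle g^i,x^j-x^i\rangle\ \ge\ \tfrac1{2L}\|g^i-g^j\|^2\quad\text{for all }i,j.\tag{11}$$

*Then some convex $F$ with $L$-Lipschitz gradient satisfies $F(x^i)=f_i$ and $\nabla F(x^i)=g^i$ for all $i$.*

*Proof.* Put $u^i=x^i-g^i/L$ and $\ell_i(u)=f_i-\frac1{2L}\|g^i\|^2+\langle g^i,u-u^i\rangle$. Condition (11) says that $\ell_i(u^j)\le\ell_j(u^j)$. Hence $\ell=\sup_i\ell_i$ is finite and convex, and $g^j\in\partial\ell(u^j)$. Take the Moreau envelope $F(x)=\min_u\{\ell(u)+\frac L2\|x-u\|^2\}$. For $x=x^j$ the minimum is attained at $u^j$. ∎

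### 6.1 The Spiral

Let $\epsilon=\min\{1-\gamma,\,2\gamma-1\}$ if $\gamma<1$, and $\epsilon=\min\{1,2a\}$ if $\gamma=1$. Define

$$\sigma=\tfrac\gamma2+\tfrac\epsilon4,\qquad\rho(t)=t^\sigma,\qquad\theta(t)^2=4at^{-\gamma}+\frac{4\sigma-\gamma}t,\qquad E=\rho^2\theta^2 .$$

Let $\varphi$ be a primitive of $\theta>0$. As $t\to\infty$, we have $1/t=O(\theta^2)$ and $\theta^4=O(t^{-1-\epsilon})$. Furthermore, for some $c_2>0$,

$$E=c_2\,t^{\epsilon/2}\bigl(1+O(t^{-\epsilon})\bigr),\qquad\frac{\theta^2}2=2at^{-\gamma}+\frac{2\sigma}t+\frac{\theta'}\theta+O(t^{-1-\epsilon}).\tag{12}$$

For FSI, $\epsilon=1$, $\sigma=3/4$ and $\theta^2=6/t$.

**Frequencies.** We work in $\mathbb C^r\times\mathbb R$ and use $r$ positive frequencies $\nu$ with $\sum_\nu\nu^2=r$. For Theorem 1 we take $r=1$ and $\nu=1$. For Theorem 3(b) we choose them such that, for every $\phi_0>0$, there is $c>0$ with

$$\sum_\nu(1-\cos\nu\phi)\ge c\,|\phi|^{-\epsilon/2}\qquad\text{for }|\phi|\ge\phi_0 .\tag{13}$$

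To see that this is possible, let $r>1+4/\epsilon$ and $\nu_1=1$. By the Borel–Cantelli lemma, almost all $(\nu_2,\dots,\nu_r)\in[1,2]^{r-1}$ satisfy $\max_l\operatorname{dist}(q\nu_l,\mathbb Z)\ge c'|q|^{-\epsilon/4}$ for some $c'>0$ and all integers $q\neq0$. Write $\phi=2\pi(q+x)$ with $|x|\le\frac12$. If $q\ne0$, then either $|x|\ge\frac{c'}4|q|^{-\epsilon/4}$, or some $\nu_l(q+x)$ has distance at least $\frac{c'}2|q|^{-\epsilon/4}$ from $\mathbb Z$. If $q=0$, the term with $\nu_1$ suffices. This gives (13), and a common rescaling achieves $\sum_\nu\nu^2=r$.

**Rotating components.** The first $r$ components of $x^k$ are

$$y_\nu(t_k),\qquad\text{where}\quad y_\nu(t)=\nu^{-1}\rho(t)\,e^{\mathrm i\nu\varphi(t)} .$$

We define the corresponding components $g^k_\nu$ by (10). In the following expansions $t=t_k\to\infty$, and all $O$-terms are real. Taylor's theorem gives

$$\frac{y_\nu(t\pm1)}{y_\nu(t)}=1\pm\frac\sigma t-\frac{\nu^2\theta^2}2+O(\theta^4)+\mathrm i\Bigl(\pm\sin\nu\theta+\nu\theta\Bigl(\frac\sigma t+\frac{\theta'}{2\theta}\Bigr)+O(\theta^5)\Bigr).$$

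Together with (10) and (12), this yields

$$\frac{g_\nu^k}{y_\nu(t)}=\nu^2\theta^2+O(\theta^4)-\mathrm i\nu\theta\Bigl(\frac{\theta^2}2+O(t^{-1-\epsilon})\Bigr),$$

$$\frac{v_\nu^k}{y_\nu(t)}=\frac\sigma t+\frac{\nu^2\theta^2}2+O(\theta^4)+\mathrm i\bigl(\nu\theta+O(\theta^3)\bigr).$$

Hence $\langle g_\nu^k,v_\nu^k\rangle=E\bigl(\frac\sigma t+\frac{\nu^2-1}2\theta^2+O(t^{-1-\epsilon})\bigr)$, and

$$\sum_\nu\langle g_\nu^k,v_\nu^k\rangle=\frac{r\sigma E}t+O(Et^{-1-\epsilon}).\tag{14}$$

In polar form,

$$g^k_\nu=\frac{\nu E_\nu}\rho\,e^{\mathrm i(\nu\varphi-\psi_\nu)},\qquad E_\nu=E\,(1+O(\theta^2)),\qquad\psi_\nu=\frac\theta{2\nu}(1+o(1)).\tag{15}$$

**Axial component.** Put $\tau=\gamma+\frac12-\sigma\in(0,1)$. We prescribe the last component of $g^k$ as $-p_k$, where

$$p_k=c_0\,t_k^{-\tau}\,(1+At_k^{-\epsilon})^{1-\tau}.$$

The constants $c_0>0$ and $A\ge0$ are chosen below. The sequence $p_k$ decreases, and $t_kp_k$ increases to infinity. The axial velocities $\zeta_k$ are determined by (10):

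$$\mathcal D\zeta_k:=(1+\eta_k)\zeta_{k+1}-(1-\eta_k)\zeta_k=p_k,\qquad\zeta_0=0 .$$

The last component of $x^k$ is $z_k=\zeta_1+\dots+\zeta_k$.

For every real $q$ we have $\mathcal Dt^q=qt^{q-1}+2at^{q-\gamma}+O(t^{q-1-\gamma})$. Therefore $\mathcal Dt^{\sigma-1/2}=c_1t^{-\tau}(1+O(t^{-\epsilon}))$ for some $c_1>0$. Moreover, $\mathcal Dt^{\sigma-1/2-\epsilon}\ge c\,t^{-\tau-\epsilon}$ for large $t$; for $\gamma=1$ this uses $\epsilon\le2a$. Since $1-\eta_k\ge0$ for $k\ge1$, a comparison argument gives

$$\zeta_k=\frac{c_0}{c_1}\,t^{\sigma-1/2}\bigl(1+O(t^{-\epsilon})\bigr).$$

With $c_0^2=r\sigma c_1c_2$ we obtain $p_k\zeta_k=\frac{r\sigma E}t(1+O(t^{-\epsilon}))$. By (14), $\langle g^k,v^k\rangle=O(Et^{-1-\epsilon})$ for every fixed $A$.

Passing from $A=0$ to $A>0$ multiplies $p_k$ by $1+(1-\tau+o(1))At^{-\epsilon}$. It does not decrease $\zeta_k$, and it does not affect (14). We can therefore fix $A$ so large that

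$$-CEt^{-1-\epsilon}\le\langle g^k,v^k\rangle<0\qquad\text{for all large }k.\tag{16}$$

Note also that $g^k\to0$, since $\sigma<\gamma$, and that

$$\langle g^k,x^k\rangle=\sum_\nu E_\nu\cos\psi_\nu-p_kz_k=E\Bigl(\frac r{2\sigma+1}+o(1)\Bigr)\to\infty .\tag{17}$$

Finally, we prescribe the values $f_k=t_k^{-\epsilon/4}$.

### 6.2 Compatibility with Convexity

**Lemma 3.** *The data of Section 6.1 satisfy $B_{ij}\ge\frac1L\|g^i-g^j\|^2$ for all but finitely many pairs $(i,j)$.*

*Proof.* Let $j\ne i$, and put

$$t=t_i,\qquad m=j-i,\qquad u=t_j/t=1+m/t,\qquad\phi=\varphi(t_j)-\varphi(t).$$

The quantities $\theta,E,E_\nu,\psi_\nu$ are evaluated at $t$. By (15), $\langle g^i_\nu,y_\nu(t_j)\rangle=E_\nu u^\sigma\cos(\nu\phi+\psi_\nu)$. Hence $B_{ij}=H+W$ with

$$H=f_j-f_i+p_i(z_j-z_i)-\sum_\nu E_\nu(u^\sigma-1),$$

$$W=\sum_\nu E_\nu\Bigl(u^\sigma\bigl(1-\cos(\nu\phi+\psi_\nu)\bigr)-(1-\cos\psi_\nu)\Bigr).$$

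The term $H$ is described by the function

$$h(u)=r\Bigl(\frac{\sigma}{\sigma+1/2}\,(u^{\sigma+1/2}-1)-(u^\sigma-1)\Bigr),\qquad h'(u)=r\sigma u^{\sigma-1}(\sqrt u-1).$$

It is positive on $[0,\infty)\setminus\{1\}$, and $h(u)\sim\frac{r\sigma}4(u-1)^2$ as $u\to1$.

*Case 1: $u\notin[\frac12,2]$.* As $i\to\infty$, uniformly in $j$, we have

$$H=E\bigl(h(u)+o(1)(1+u^{\sigma+1/2})\bigr)\ge cE,\qquad W\ge-O(E\theta^2).$$

Thus $B_{ij}\to\infty$. For fixed $i$, we have $B_{ij}\ge p_iz_j-O(t_j^\sigma)\to\infty$ as $j\to\infty$. Since the gradients are bounded, this case contains only finitely many exceptions.

From now on let $\frac12\le u\le2$. It suffices to consider $t\to\infty$, and all estimates are uniform in $j$. Put $S=\sum_\nu(1-\cos(\nu\phi+\psi_\nu))$. Summing the asymptotics of $\zeta_l$ between $i$ and $j$ gives

$$H=E\bigl(h(u)+O(|u-1|\,t^{-3\epsilon/4})\bigr).\tag{18}$$

Comparing moduli and arguments in (15), and using $p_i^2=O(E\theta^2)$, gives

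$$\|g^i-g^j\|^2\le CE\theta^2\bigl(S+\theta^2+(u-1)^2\bigr).\tag{19}$$

*Case 2: $m=-1$.* By (16),

$$B_{ij}=f_{i-1}-f_i+\langle g^i,v^i\rangle\ge cEt^{-1-3\epsilon/4}.$$

The right side of (19) is $O(E\theta^4)=O(Et^{-1-\epsilon})$, which is of smaller order.

*Case 3: $m\ne-1$ and $|\phi|\le\phi_0$.* Here $\phi_0\in(0,1)$ is a constant to be chosen. We have $|m|=O(1/\theta)$, so $u\to1$ and $\phi=m\theta(1+o(1))$. Expanding the cosines and using $\sum_\nu\nu^2=r$ yields

$$W=E\theta^2\Bigl(\frac r2\,m(m+1)+m^2\bigl(O(\phi_0^2)+o(1)\bigr)\Bigr).$$

Since $m(m+1)\ge m^2/2$, we can fix $\phi_0$ so small that $W\ge\frac r8E\theta^2m^2$ for large $t$. The error term in (18) and the right side of (19) are both $o(E\theta^2m^2)$, and $h\ge0$.

*Case 4: $|\phi|>\phi_0$.* We have $u^\sigma\ge\frac12$ and $h(u)\ge c(u-1)^2$. Hence (15), (18) and (19) give

$$\frac{B_{ij}-\frac1L\|g^i-g^j\|^2}E\ \ge\ (1-o(1))\,h(u)+\frac S5-(1+o(1))\frac{\theta^2}8\sum_\nu\nu^{-2}-C|u-1|\,t^{-3\epsilon/4}.\tag{20}$$

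For Theorem 3(b) we use (13). Since $|\phi|=O(t)$ and $\psi_\nu^2=O(t^{-\epsilon})$, it implies $S\ge ct^{-\epsilon/2}$. This dominates both negative terms in (20).

For Theorem 1 there is only one frequency. If $|\phi|\le6$, then $S$ is bounded away from zero because $6<2\pi$, and (20) is positive. If $|\phi|>6$, the identity $|\phi|=2\sqrt{6t}\,|\sqrt u-1|$ shows that $|u-1|\ge(1-o(1))\sqrt{6/t}$. The last term of (20) is then $o(h(u))$, and

$$h(u)\ge(1-o(1))\,\frac3{16}\cdot\frac6t=(1-o(1))\,\frac9{8t},\qquad\text{whereas}\qquad\frac{\theta^2}8=\frac6{8t}.$$

So (20) is positive in this case as well. ∎

### 6.3 Starting from Rest

We remove the exceptions in (16) and Lemma 3 by a strong axial push of finite duration. Let

$$D=\max\{1,\,4(1+\eta_0)/L\},\qquad Q_k=t_kp_k,\qquad e_k=\frac{(M-Q_k)_+}{t_k+D},$$

where $M$ is large. The sequence $e_k$ is nonincreasing and eventually zero.

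Replace $p_k$ by $\tilde p_k=p_k+e_k$. The axial velocities become $\tilde\zeta_k=\zeta_k+\xi_k$, where $\mathcal D\xi_k=e_k$, $\xi_0=0$ and $\xi_k\ge0$. We mark the resulting data with tildes. With $\bar e_l=\frac12(e_{l-1}+e_l)$ and $\bar p_l=\frac12(p_{l-1}+p_l)$, the new values are

$$\tilde f_k=f_k+\sum_{l>k}\bigl(\bar e_l\tilde\zeta_l+\bar p_l\xi_l\bigr).$$

Once $e_l$ vanishes, $\xi_l$ decays as $O(t_l^{-2a})$ if $\gamma=1$, and faster than every power if $\gamma<1$. In the first case $\tau+2a>1$. Hence the series converges. Moreover, $\xi_l=o(\zeta_l)$, so (17) also holds for the new data.

**Interpolation.** We have

$$(t_l+D)(e_{l-1}-e_l)=e_{l-1}+(M-Q_{l-1})_+-(M-Q_l)_+ .$$

We also have $0\le Q_l-Q_{l-1}\le p_{l-1}$ and $\tilde p_{l-1}\le(1+\eta_0)\tilde\zeta_l$. It follows that

$$\frac{e_{l-1}}{t_l+D}\ \le\ e_{l-1}-e_l\ \le\ \frac{\tilde p_{l-1}}D\ \le\ \frac L4\,\tilde\zeta_l .\tag{21}$$

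Let $l$ run from $\min(i,j)+1$ to $\max(i,j)$. The monotonicity of $e$ and $p$, together with (21), gives

$$\tilde B_{ij}-B_{ij}=\sum_l\bigl(|e_i-\bar e_l|\,\tilde\zeta_l+|p_i-\bar p_l|\,\xi_l\bigr)\ \ge\ \frac4L\sum_l|e_i-\bar e_l|\,(e_{l-1}-e_l)=\frac2L(e_i-e_j)^2 .$$

Since $\|\tilde g^i-\tilde g^j\|^2\le2\|g^i-g^j\|^2+2(e_i-e_j)^2$, we obtain

$$\tilde B_{ij}-\tfrac1{2L}\|\tilde g^i-\tilde g^j\|^2\ \ge\ B_{ij}-\tfrac1L\|g^i-g^j\|^2+\tfrac1L(e_i-e_j)^2 .$$

By (21), $|e_i-e_j|\to\infty$ as $M\to\infty$ for each fixed pair $i\ne j$. Lemma 3 therefore shows that the new data satisfy (11) for all pairs if $M$ is large.

**The restart test.** We have

$$\langle\tilde g^k,\tilde v^k\rangle=\langle g^k,v^k\rangle-(\tilde p_k\tilde\zeta_k-p_k\zeta_k).$$

The bracket is nonnegative, and it tends to infinity with $M$ for each fixed $k\ge1$. By (16), the left side is negative for all $k\ge1$ if $M$ is large. This will give (4).

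**The speed.** This paragraph concerns only Theorem 1. Here $|y_1(t+\frac12)-y_1(t-\frac12)|^2=\sqrt t\,\Phi(1/t)$, where $\Phi$ is analytic near 0 and $\Phi(0)=6$. So the speed of the rotating component is eventually increasing.

For $k\ge1$, the axial velocity $\tilde\zeta_{k+1}$ is a strict convex combination of $\tilde\zeta_k$ and

$$q_k=\frac{t_k\tilde p_k}2=\frac12\Bigl(Q_k+\frac{t_k}{t_k+D}\,(M-Q_k)_+\Bigr).$$

The sequence $q_k$ is nondecreasing, because the right side is nondecreasing in both $Q_k$ and $t_k$. As $M\to\infty$,

$$\frac{\tilde\zeta_1}{q_1}=\frac49\,\frac{\tilde p_0}{\tilde p_1}\ \to\ \frac49\cdot\frac{D+3/2}{D+1/2}<1 .$$

For large $M$, induction gives $\tilde\zeta_k<\tilde\zeta_{k+1}<q_k$ for all $k\ge1$. The same induction applies to the limits of $\tilde\zeta_k/M$. Hence $\tilde\zeta_{k+1}^2-\tilde\zeta_k^2\to\infty$ for each fixed $k$. For large $M$, this outweighs the finitely many steps in which the rotating component slows down, which gives (6).

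### 6.4 Adding a Minimiser

Fix $M$ as required above. We add the data point $x^*=(0,Z)$ with gradient $0$ and value $f_*$. The new instances of (11) are

$$\tilde f_k-f_*\ge\tfrac1{2L}\|\tilde g^k\|^2,\qquad f_*-\tilde f_k+\langle\tilde g^k,\tilde x^k\rangle+\tilde p_kZ\ge\tfrac1{2L}\|\tilde g^k\|^2 .$$

The values $\tilde f_k$ are positive and bounded, and $\tilde g^k\to0$. Choose $f_*<0$ so negative that the first inequality holds for all $k$ and $-f_*\ge(1-\delta)(\tilde f_0-f_*)$.

By (17), the second inequality holds with $Z=0$ for all but finitely many $k$. Since every $\tilde p_k$ is positive, it holds for all $k$ once $Z$ is large.

Lemma 2 now provides $F\in\mathcal F_L(\mathbb R^{2r+1})$ with $F^*=f_*$. By (10), the cycle started at $\tilde x^0$ visits exactly the points $\tilde x^k$. The choice of $f_*$ gives (5), and the other claims have been verified above. This proves Theorems 1 and 3(b). ∎

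## 7 Conclusions and Future Work

We have shown that the restart test of AFSI guarantees descent on smooth convex functions, but not convergence to the minimum. The failure occurs for every step size, and for $\omega\le3/(2L)$ the smallest dimension in which it can occur is three. Within the family (3), the test is a sufficient safeguard exactly when the friction decays no faster than $k^{-1/2}$. One can also keep the FSI weights and add a sufficient decrease test. This costs one function value per step and leaves the behaviour on quadratics unchanged.

Our counterexamples depend on the step size, and we only show that their gradients are Lipschitz continuous. It remains open whether AFSI can fail on a semialgebraic convex function, and whether three variables suffice in Theorem 3(b). Our positive results concern function values, so the convergence of the iterates under the same assumptions is a further open question.
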